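# Equilibrium Prices with Semialgebraic Marginal Utilities for Few Buyers or Few Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Fisher and exchange markets with concave, nondecreasing, nonsatiated utility functions whose marginals are explicitly given semialgebraic functions, with degrees written in unary. If an equilibrium with positive incomes exists, we compute an $\varepsilon$-equilibrium in time polynomial in the input size and $\log(1/\varepsilon)$ in two cases: when the number of goods is bounded, and when the number of buyers is bounded and utilities are additively separable. The main tool is a polynomial time approximation of bounded semialgebraic functions in fixed dimension by piecewise rational functions, with exponentially small error. We also show that some restriction on the utilities is needed. For separable concave utilities given by circuits, the problem is PPAD-hard for exponentially small $\varepsilon$, even in Fisher markets with three buyers and sixteen goods.

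## 1 Introduction

An equilibrium price vector lets every buyer purchase a best affordable bundle while supply meets demand. In the exchange model a buyer's income is the value of the goods she owns, and in the Fisher model it is a fixed sum of money. Arrow and Debreu [2] showed that such prices exist for concave utilities under mild assumptions.

The complexity of finding them depends on the utilities. Polynomial time algorithms are known under gross substitutability [11] and for classes with a convex formulation, such as those in [5]. The problem is PPAD-hard for separable piecewise linear concave utilities [10, 19], and for exchange markets with CES utilities of exponent below $-1$ [9].

A second line of work, begun by Deng, Papadimitriou and Safra [13], bounds one side of the market. Chen, Deng, Sun and Yao [6] found a duality between the prices of the goods and the multipliers of the buyers. With it they solved Fisher markets with logarithmic utilities when either side is bounded, and they suggested that their methods might help with general concave utilities. Devanur and Kannan [14] solved the piecewise linear case for a bounded number of goods and, under separability, for a bounded number of buyers. Alaei, Jalaly and Tardos [1] did the same for matching markets. Garg, Tao and Végh [15] gave schemes polynomial in $1/\varepsilon$ for constrained piecewise linear utilities.

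The exact algorithms among these cut a space of fixed dimension into cells, and in each cell solve a polynomial system of moderate degree. For other utilities the second step fails. Demands are then algebraic functions, and the degree of a sum of algebraic functions can be exponential in the number of terms, as for a sum of square roots. To our knowledge, no algorithm polynomial in $\log(1/\varepsilon)$ was known for general algebraic utilities in this setting.

In this paper we remove this obstacle. We allow all concave, nondecreasing, nonsatiated utilities with explicitly given semialgebraic marginals. Suppose that the number of goods is bounded, or that the number of buyers is bounded and utilities are separable. If there is an equilibrium with positive incomes, we find an $\varepsilon$-equilibrium in time polynomial in the input size, the degrees and $\log(1/\varepsilon)$. The two cases are dual as in [6]. With few goods, budgets are met exactly and the error lies in the supplies. With few buyers, supplies are met exactly and the error lies in the budgets. For separable Fisher markets, a version with nearly optimal bundles extends to a broad class of analytic utilities.

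The result does not extend to all concave utilities. If separable concave utilities are given by circuits, the problem is PPAD-hard for exponentially small $\varepsilon$ with three buyers and sixteen goods. Hardness with few goods is familiar when the input is an arbitrary excess demand function [18]. Here the input is only forty-eight concave functions of one variable.

Our main tool is an approximation theorem. In fixed dimension, a bounded semialgebraic function is within $\varepsilon$ of a piecewise rational function that can be built in time polynomial in its description and $\log(1/\varepsilon)$. Rational functions can then be added at polynomial cost. The power of rational approximation near singularities goes back to Newman [17], and extracting roots from sums over roots goes back at least to Delves and Lyness [12]. The closest geometric results we know are the analytic parametrizations of Binyamini and Novikov [4]. These reparametrize the domain, whereas we need many functions approximated in the same coordinates. Vigneron [20] optimized sums of algebraic functions in time polynomial in $1/\varepsilon$. Our hardness proof borrows the shifted staircases of Kolmogorov's superposition theorem [16] and the idea of outvoting badly placed samples [8].

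Section 2 states the problem, and Section 3 proves the approximation theorem. Section 4 gives the algorithms and Section 5 the hardness result. Section 6 closes with some remarks.

## 2 The Equilibrium Problem

A market has $n$ buyers and $m$ divisible goods, with one unit of each good. Buyer $i$ owns a rational amount $w_{ij}\ge0$ of good $j$, where $\sum_iw_{ij}=1$. A *Fisher market* with budgets $e_i>0$, scaled so that $\sum_ie_i=1$, is the case $w_{ij}=e_i$.

Each utility $u_i:\mathbb R^m_+\to\mathbb R\cup\{-\infty\}$ is concave, nondecreasing, upper semicontinuous, and finite on strictly positive bundles. It is also *nonsatiated*, meaning that it attains no maximum. It is *separable* if $u_i(x)=\sum_ju_{ij}(x_j)$. Its set of supergradients is
$$\partial u_i(x)=\{g: u_i(y)\le u_i(x)+g\cdot(y-x)\ \text{ for all } y\ge0\}.$$

**Definition 1.** *Prices $p\ge0$ and bundles $x_i\ge0$ form an* $\varepsilon$-equilibrium *if $|\sum_jp_j-1|\le\varepsilon$, every income $p\cdot w_i$ is positive, and for all $i,j$:*

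- (E1) $u_i(x_i)\ge u_i(y)$ *whenever* $p\cdot y\le p\cdot x_i$;
- (E2) $|p\cdot x_i-p\cdot w_i|\le\varepsilon\,p\cdot w_i$;
- (E3) $|\sum_ix_{ij}-1|\le\varepsilon$.

*An* equilibrium *is a $0$-equilibrium.*

By [2], an equilibrium exists if the utilities are real-valued and continuous and all $w_{ij}$ are positive, as they are in a Fisher market. Unsold free goods may be given to any buyer.

**Proposition 1.** *Let $p\cdot x_i>0$. Then (E1) holds if and only if $\eta_ip\in\partial u_i(x_i)$ for some $\eta_i>0$. For a separable utility this means $\eta_ip_j\in\partial u_{ij}(x_{ij})$ for every $j$.*

*Proof.* Sufficiency is immediate. For necessity, a small positive bundle has finite utility and costs less than $x_i$. The Kuhn–Tucker theorem therefore gives a multiplier $\eta_i\ge0$, and nonsatiation excludes $\eta_i=0$. □

The number $1/\eta_i$ is the "bias factor" of [6].

A *formula* is a Boolean combination of polynomial inequalities with integer coefficients. Polynomials are written densely, so degrees count toward the input size. We say that $u_i$ has *semialgebraic marginals* if it is given by a formula for the set $\{(x,g):g\in\partial u_i(x)\}$. A separable utility is given by one such formula for each $u_{ij}$.

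Examples of admissible terms are $a\ln(1+x/c)$, concave splines, piecewise linear functions, and $ax^\rho/\rho$ for a nonzero rational $\rho\le1$ whose numerator and denominator are written in unary. Each pair $(i,j)$ may use a different form. In particular, CES preferences with different exponents for different buyers are covered.

We use the following standard results, all of which follow from cylindrical algebraic decomposition [3].

**Proposition 2.** *If the total number of free and quantified variables is bounded by a constant, the following take polynomial time in the bit model:*

*(a) eliminating the quantifiers from a first-order formula over the reals;*

*(b) listing all sign vectors attained by a given family of polynomials;*

*(c) deciding whether a formula has a solution and, if it does, finding one.*

The coordinates found in (c) are real algebraic numbers, each given by an integer polynomial and an isolating interval. Such a number can be substituted into another formula at the cost of one variable. Our algorithms give their output in this form.

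From now on $\varepsilon\in(0,1)$ is rational, and *polynomial time* means polynomial in the input size and $\log(1/\varepsilon)$.

## 3 Rational Approximation of Semialgebraic Functions

The value of a semialgebraic function is one particular root of a polynomial. Only symmetric functions of the roots are rational in the coefficients. We therefore take a weighted mean of all the complex roots, with weights that are negligible except near the root we want.

In the next three lemmas, $P$ is a real polynomial of degree $D\ge1$ whose coefficients have maximum absolute value $1$, and $r\in[-1,1]$ is a root of $P$. Let $\varepsilon\le1/5$, and put
$$\sigma=\varepsilon^D/3,\qquad \theta=1+\frac1{4D}.$$
Note that $\theta^{2D}<2$.

Thom's lemma says that real roots are distinguished by the signs of the derivatives. We need a quantitative version for complex points.

**Lemma 1.** *If $s\in\mathbb C$ and $\varepsilon\le|s-r|\le5$, then for some $0\le j<D$,*
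$$|P^{(j)}(s)-P^{(j)}(r)|\ \ge\ \tfrac14\max\{|P^{(j)}(r)|,\sigma\}.$$

*Proof.* Let $h=s-r$, $a_l=P^{(l)}(r)$ and $K=\max_l|a_l||h|^l$. Some $P^{(l)}(0)$ has absolute value at least $1$. Expanding it around $r$ gives $\max_l|a_l|\ge1/3$. Thus $K>0$, and since $a_0=0$, the maximum $K$ is attained at an index $j+1\ge1$. By Taylor's formula,
$$|h|^j\,|P^{(j)}(s)-a_j|=\Big|\sum_{l\ge1}\frac{a_{j+l}h^{j+l}}{l!}\Big|\ge K\Big(1-\sum_{l\ge2}\frac1{l!}\Big)\ge\frac K4 .$$
Finally, $K|h|^{-j}=\max_l|a_l||h|^{l-j}$. This is at least $|a_j|$. It is also at least $\sigma$, because $|h|^{l-j}\ge\varepsilon^D$ for $0\le l\le D$. □

So a root is singled out by knowing the derivatives at it to a constant relative accuracy. For each derivative, this information can be taken from a short list.

Let $\mathcal D$ be the set of pairs
$$(c,\rho)=\big(b\mu/64,\ \theta^{2l}\mu/32\big),$$
where $b,l$ are integers with $|b|\le128$ and $0\le l\le D$, and $\mu\in\{\sigma,2\sigma,4\sigma,\dots\}$ is at most $(D+1)!$. Let $\mathcal R=\{2\theta^{2l}:0\le l\le D\}$, a subset of $[2,4)$. These sets depend only on $D$ and $\varepsilon$, and have $O(D^2\log(D/\varepsilon))$ elements.

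**Definition 2.** *A pair $(c,\rho)\in\mathcal D$* fits *the index $j$ if*

*(a) $|P^{(j)}(r)-c|\le\rho/2$;*

*(b) $\rho\le\frac1{16}\max\{|P^{(j)}(r)|,\sigma\}$;*

*(c) no complex root $s$ of $P$ satisfies $\rho/\theta<|P^{(j)}(s)-c|<\theta\rho$.*

*A radius $\rho\in\mathcal R$* fits *if no complex root $s$ satisfies $\rho/\theta<|s|<\theta\rho$.*

**Lemma 2.** *Every index $0\le j<D$ has a fitting pair, and some radius fits.*

*Proof.* Since $|P^{(j)}(r)|\le(D+1)!$, we can choose $\mu$ with $\mu\le\max\{|P^{(j)}(r)|,\sigma\}<2\mu$. Choose $c$ within $\mu/64$ of $P^{(j)}(r)$. All $D+1$ choices of $\rho$ lie in $[\mu/32,\mu/16]$, so they satisfy (a) and (b). Their intervals $(\rho/\theta,\theta\rho)$ are disjoint and there are at most $D$ roots, so one choice satisfies (c). The same counting applies to $\mathcal R$. □

Take fitting pairs $(c_j,\rho_j)$ for $j<D$ and a fitting radius $\rho_D$. Choose an integer $M=O(D\log(D/\varepsilon))$ such that $\tau=\theta^{1-M}$ is at most $\varepsilon/(100D)$. Define
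$$v_j(t)=\frac{P^{(j)}(t)-c_j}{\rho_j}\quad(j<D),\qquad v_D(t)=\frac t{\rho_D},\qquad W(t)=\prod_{j=0}^D\big(1+v_j(t)^M\big).$$

**Lemma 3.** *Let $s$ run over the complex roots of $P$, with multiplicity. Then all the denominators in*
$$R=\frac{\sum_s s/W(s)}{\sum_s1/W(s)}\tag{1}$$
*are nonzero, and $|R-r|\le2\varepsilon$.*

*Proof.* For each root $s$ and each $j$, either $|v_j(s)|\le1/\theta$ or $|v_j(s)|\ge\theta$. Call $s$ *inner* if the first alternative holds for every $j$. The root $r$ is inner.

Let $s$ be inner. Then $|s-r|\le5$, and $|P^{(j)}(s)-P^{(j)}(r)|\le\frac32\rho_j$ for all $j<D$. Condition (b) and Lemma 1 give $|s-r|<\varepsilon$. Moreover,
$$|W(s)-1|\le(1+\tau)^{D+1}-1\le1/200,$$
so $|1/W(s)-1|\le1/100$.

Let $s$ be any other root, and put $\gamma=\max_j|v_j(s)|\ge\theta$. Every factor of $W(s)$ has absolute value at least $1-\tau$, and one has absolute value at least $(1-\tau)\gamma^M$. Hence $|W(s)|\ge\gamma^M/2\ge\gamma/(2\tau)$. Since $|s-r|\le4\gamma+1\le5\gamma$, we obtain
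$$|1/W(s)|\le2\tau,\qquad |(s-r)/W(s)|\le10\tau.$$

If there are $n_0\ge1$ inner roots, then
$$\Big|\sum_s\frac1{W(s)}\Big|\ge0.99n_0-2D\tau\ge0.9n_0,\qquad \Big|\sum_s\frac{s-r}{W(s)}\Big|\le1.01n_0\varepsilon+10D\tau\le1.2n_0\varepsilon .$$
The lemma follows by division. □

There are exponentially many ways to choose one pair for each derivative. When $P$ depends on a bounded number of parameters, polynomially many choices suffice, by a cell argument like the one used for transaction graphs in [6].

**Theorem 1.** *Fix $k$. Suppose we are given formulas for a set $Z\subseteq\mathbb R^k$ and for the graphs of functions $f_1,\dots,f_J:Z\to[-1,1]$. In polynomial time we can partition $Z$ into cells given by formulas, and find for each cell rational functions $R_1,\dots,R_J\in\mathbb Q(z)$, such that on the cell no denominator vanishes and $|f_\nu-R_\nu|\le\varepsilon$ for all $\nu$.*

The set $Z$ need not be bounded, and the functions need not be continuous.

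*Proof.* It suffices to achieve error $2\varepsilon$ for $\varepsilon\le1/5$. Let $f$ be one of the functions and let $z\in Z$. Some polynomial $A(z,t)=\sum_lA_l(z)t^l$ in the formula for $f$ vanishes at $t=f(z)$ without vanishing identically in $t$. Otherwise all signs would be constant near $t=f(z)$, and the formula would hold on an interval.

A *type* is a triple $(A,D,l)$, where $A$ occurs in the formula for $f$, $1\le D\le\deg_tA$ and $0\le l\le D$. It is *valid at $z$* if $A(z,\cdot)$ has degree exactly $D$, vanishes at $f(z)$, and has $A_l(z)$ as a coefficient of largest absolute value. Every $z\in Z$ has a valid type. For a valid type, Lemmas 1–3 apply to $P=A(z,\cdot)/A_l(z)$ and $r=f(z)$.

For every function and every type, form the following statements about $z$:

- the type is valid;
- the type is valid and $(c,\rho)$ fits $j$, for each $j<D$ and $(c,\rho)\in\mathcal D$;
- the type is valid and $\rho$ fits, for each $\rho\in\mathcal R$.

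There are polynomially many statements. Each is a first-order formula of polynomial size in the $k+3$ variables $z,r,\operatorname{Re}s,\operatorname{Im}s$. Eliminate the quantifiers from each one. Then list the sign vectors of all the resulting polynomials together with those describing $Z$.

This divides $Z$ into polynomially many cells, on each of which every statement has a known, constant truth value. By Lemma 2, for each cell and function we can choose a type, pairs and a radius that work throughout the cell.

It remains to write (1) as a rational function of $z$. Let $C$ be the companion matrix of $P$. Its entries are $0$, $1$ and ratios $-A_h(z)/A_D(z)$, and its eigenvalues are the roots of $P$. The matrix
$$E=(A_DA_l)^{MD(D+1)}\,W(C)$$
has entries in $\mathbb Q[z]$. On the cell, its adjugate is a nonzero multiple of $W(C)^{-1}$. Hence
$$R=\frac{\operatorname{tr}(A_DC\,\operatorname{adj}E)}{A_D\operatorname{tr}(\operatorname{adj}E)},$$
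and by Lemma 3 the denominator does not vanish on the cell.

Only polynomially many factors enter each product, so all degrees and coefficient lengths are polynomial. Since $k$ is fixed, there are polynomially many monomials. The determinants in $\operatorname{adj}E$ can therefore be computed in polynomial time by interpolation. □

The theorem has a consequence outside markets.

**Corollary 1.** *In the setting of Theorem 1, with $Z$ nonempty, a point of $Z$ at which $\sum_\nu f_\nu$ is within $\varepsilon$ of its infimum can be found in polynomial time.*

*Proof.* Apply Theorem 1 with error $\varepsilon/(4J)$. On each cell, $\sum_\nu R_\nu$ is a rational function of polynomial size. Minimize it to within $\varepsilon/2$ by bisection on its value, using Proposition 2(c), and take the best of the points found. □

## 4 Algorithms for a Bounded Number of Buyers or Goods

Both algorithms reduce to one problem, in which many small blocks are linked by a few variables and a few equations. For $S\subseteq\mathbb R^k\times[0,1]^k$, write $S(z)=\{y:(z,y)\in S\}$. Let $\mathbf 1$ be the all-ones vector.

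**Lemma 4.** *Fix $k$. Let $S_1,\dots,S_J\subseteq\mathbb R^k\times[0,1]^k$ be given by formulas, with every $S_\nu(z)$ compact and convex, possibly empty. Suppose that $\sum_\nu y_\nu^*=\mathbf 1$ for some $z^*$ and some $y_\nu^*\in S_\nu(z^*)$. Then in polynomial time we can find $z$ and $y_\nu\in S_\nu(z)$ with $\|\sum_\nu y_\nu-\mathbf 1\|_\infty\le\varepsilon$.*

*Proof.* Let $Z$ consist of the pairs $(z,v)\in\mathbb R^{2k}$ for which all $S_\nu(z)$ are nonempty. For $(z,v)\in Z$, let $\pi_\nu(z,v)$ be the Euclidean projection of $v$ onto $S_\nu(z)$. Proposition 2(a), applied to one block at a time, gives formulas for $Z$ and for the coordinates of each $\pi_\nu$.

Apply Theorem 1 to these coordinates with error $\varepsilon/(4J)$. On each cell we obtain vectors $R_\nu$ of rational functions. Their sum has polynomial size, so by Proposition 2(c) we can search each cell for a point with
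$$\Big\|\sum_\nu R_\nu(z,v)-\mathbf 1\Big\|_\infty\le\varepsilon/2.\tag{2}$$
At such a point the vectors $y_\nu=\pi_\nu(z,v)$ are as required. Each is computed by one more use of Proposition 2(c).

We show that (2) has a solution. Let $\delta>0$, and write $\pi_\nu=\pi_\nu(z^*,v)$. The map $v\mapsto(\mathbf 1-\sum_\nu\pi_\nu)/\delta$ is continuous and bounded, so it has a fixed point $v$. The projection inequality gives
$$v\cdot(y_\nu^*-\pi_\nu)\le\pi_\nu\cdot(y_\nu^*-\pi_\nu)\le k.$$
Summing over $\nu$ gives $\delta\|v\|_2^2\le kJ$. Hence
$$\Big\|\mathbf 1-\sum_\nu\pi_\nu\Big\|_2=\delta\|v\|_2\le\sqrt{kJ\delta}.$$
For small $\delta$ this is at most $\varepsilon/4$, and then $(z^*,v)$ satisfies (2). □

In the next two lemmas, the market has semialgebraic marginals and has an equilibrium. In the first, the linking variables are the prices and each buyer is a block.

**Lemma 5.** *If $m$ is bounded, an $\varepsilon$-equilibrium with $p\cdot x_i=p\cdot w_i$ for all $i$ can be found in polynomial time.*

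*Proof.* Let $S_i$ consist of the pairs $(p,x)\in\mathbb R^m\times[0,1]^m$ with
$$p\ge0,\qquad \sum_jp_j=1,\qquad p\cdot x=p\cdot w_i>0,\qquad \eta p\in\partial u_i(x)\ \text{ for some }\eta>0.$$
Proposition 2(a) gives a formula for $S_i$. By Proposition 1, a nonempty $S_i(p)$ is the set of optimal bundles of buyer $i$, intersected with her budget hyperplane and the unit cube. This set is compact and convex. An equilibrium satisfies $\sum_ix_i=\mathbf 1$, so Lemma 4 applies and gives the result. □

In the second, the linking variables are the multipliers and incomes, and each good is a block.

**Lemma 6.** *If $n$ is bounded and the utilities are separable, an $\varepsilon$-equilibrium with $\sum_ix_{ij}=1$ for all $j$ can be found in polynomial time.*

*Proof.* Let $z=(\eta,I)\in\mathbb R^{2n}$. We let $S_j(z)$ be empty unless $\eta>0$, $I>0$ and $\sum_iI_i=1$. For such $z$, call $(p,\xi)\in\mathbb R_+\times\mathbb R^n_+$ a *sale* of good $j$ if
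$$\sum_i\xi_i=1\qquad\text{and}\qquad \eta_ip\in\partial u_{ij}(\xi_i)\ \text{ for all }i.$$
Let $S_j(z)$ consist of the $(\alpha,\beta)\in[0,1]^{2n}$ such that, for some sale,
$$I_i\alpha_i=p\,\xi_i,\qquad I_i\beta_i=p\,w_{ij}\qquad\text{for all }i.$$
Proposition 2(a) gives a formula for $S_j$. The set $S_j(z)$ is compact, because the graphs of the $\partial u_{ij}$ are closed and $p=\sum_iI_i\beta_i\le1$.

To prove convexity, take two sales $(p,\xi)$ and $(p',\xi')$. If $p<p'$, concavity gives $\xi'\le\xi$, and so $\xi'=\xi$. Thus two sales agree either in price or in allocation. Both $\partial u_{ij}(t)$ and $\{t:g\in\partial u_{ij}(t)\}$ are intervals. In either case, therefore, the segment between the two sales consists of sales, and $(\alpha,\beta)$ varies affinely along it.

An equilibrium, with its multipliers $\eta_i$ and incomes $I_i$, gives points of the sets $S_j(z)$ that sum to $\mathbf 1$. Apply Lemma 4 with error $\varepsilon/3$, and recover a sale $(p_j,x_{\cdot j})$ of each good by Proposition 2(c).

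All goods clear exactly, and (E1) holds by Proposition 1. Both $p\cdot x_i$ and $p\cdot w_i$ lie within $\varepsilon I_i/3$ of $I_i$. This gives positive incomes and (E2). It also gives $|\sum_jp_j-1|\le\varepsilon$, since $\sum_jp_j=\sum_ip\cdot w_i$. □

Lemmas 5 and 6 together give our main result.

**Theorem 2.** *Consider Fisher or exchange markets as in Section 2 that have semialgebraic marginals and have an equilibrium. Suppose that the number of goods is bounded by a constant, or that the number of buyers is bounded by a constant and the utilities are separable. Then an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

We next extend the theorem to transcendental utilities, allowing nearly optimal bundles.

**Definition 3.** *In a Fisher market, prices $p\ge0$ and bundles $x_i\ge0$ form a* weak $\varepsilon$-equilibrium *if (E3) holds, $|p\cdot x_i-e_i|\le\varepsilon$, and $u_i(x_i)\ge u_i(y)-\varepsilon$ whenever $p\cdot y\le e_i$.*

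Call a real-valued $u_{ij}$ *tame* if, given $L$, a piecewise polynomial with rational data that is within $2^{-L}$ of $u_{ij}$ on $[0,2]$ can be computed in time polynomial in $L$ and the input size. The pieces are taken to be intervals of positive length.

Here is a sufficient condition, with a parameter $K$ in unary. Suppose that $u$ can be evaluated to any given number of bits in polynomial time, that $u(t)-u(0)\le2^Kt^{1/K}$ on $[0,2]$, and that $u$ extends holomorphically to $\{\operatorname{Re}t>0,\ |t|<4\}$ with $|u|\le2^K$.

To see that $u$ is tame, use a constant on $[0,2^{-K(K+L+1)}]$ and cover the rest of $[0,2]$ by $O(K(K+L))$ intervals $[a,3a/2]\subseteq(0,2]$. On each, interpolate at $d$ equally spaced points. Hermite's remainder formula on the circle with center $1.25a$ and radius $1.2a$ bounds the error by $2^{K+1}(10/19)^d$. So $d=O(K+L)$ points, evaluated to $O(K+L)$ bits, suffice. This covers $1-\exp(-at)$, and $t^\rho$ for any fixed polynomial time computable real $\rho\in(0,1)$.

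**Theorem 3.** *In a Fisher market with separable tame utilities, if the number of buyers or the number of goods is bounded by a constant, a weak $\varepsilon$-equilibrium can be computed in polynomial time.*

*Proof.* Let $\varepsilon'=\varepsilon/(20m)$ and $\delta=\varepsilon\varepsilon'/(6m)$. Let $\tilde u_{ij}$ be a piecewise polynomial within $\delta$ of $u_{ij}$ on $[0,2]$. Define
$$\hat u_{ij}(t)=\delta t+\sup\big\{\mu\tilde u_{ij}(a)+(1-\mu)\tilde u_{ij}(b):\ a,b\in[0,2],\ \mu\in[0,1],\ \mu a+(1-\mu)b\le t\big\}.$$
The supremum is the least concave nondecreasing majorant of $\tilde u_{ij}$. On $[0,2]$ it lies between $\tilde u_{ij}$ and $u_{ij}+\delta$. So $\hat u_{ij}$ is concave, continuous and strictly increasing, and it is within $3\delta$ of $u_{ij}$ on $[0,2]$.

Proposition 2(a) gives formulas for the marginals of the $\hat u_{ij}$. The market with these utilities has an equilibrium, so Theorem 2 yields an $\varepsilon'$-equilibrium $(\hat p,x)$ of it. We have
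$$(1-\varepsilon')^2e_i\le\hat p\cdot x_i\le(1+\varepsilon')^2e_i.$$

Put $p=\hat p/(1-\varepsilon')^2+\varepsilon'\mathbf 1$. Then $|p\cdot x_i-e_i|\le5\varepsilon'+2m\varepsilon'\le\varepsilon$. If $p\cdot y\le e_i$, then $\hat p\cdot y\le\hat p\cdot x_i$ and $y\le\mathbf 1/\varepsilon'$. Hence $y'=(1-\varepsilon')x_i+\varepsilon'y$ lies in $[0,2]^m$, and (E1) gives $\hat u_i(y')\le\hat u_i(x_i)$. By concavity,
$$\varepsilon'\big(u_i(y)-u_i(x_i)\big)\le u_i(y')-u_i(x_i)\le6m\delta=\varepsilon\varepsilon'.$$
So $(p,x)$ is a weak $\varepsilon$-equilibrium. □

## 5 Hardness for General Concave Utility Functions

We now show that tameness cannot be dropped, even when both sides of the market are bounded.

We reduce from the following problem. A circuit computes a coloring $\chi:\{0,\dots,N-1\}^2\to\{0,1,2\}$, where $N$ is given in binary. A boundary point $a$ has color $1$ if $a_1=N-1$, color $2$ if $a_2=N-1$ and $a_1<N-1$, and color $0$ otherwise. The task is to find a unit square whose corners show all three colors.

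Up to reflection and renaming of colors this is 2D-BROUWER, which Chen and Deng [7] proved PPAD-complete. Their reduction from the end-of-line problem is black-box, so a deterministic algorithm that only queries $\chi$ needs $N^{\Omega(1)}$ queries. Below, $N$ is larger than a suitable constant, and all $O(\cdot)$ constants are absolute.

**Staircases.** Cut $[2,3]$ into $5(N-1)$ equal intervals, numbered from the left. For $q=1,\dots,5$, let $\phi_q$ be the continuous function that is $0$ for $t\le2$, rises linearly by $1$ on each interval whose number is $q$ modulo $5$, and is constant elsewhere. It is $5N$-Lipschitz and equals $N-1$ for $t\ge3$. At any $t$, the five values differ by at most $1$, and at most one of them is not an integer.

**Tables.** Let $\Lambda(s)=\max(0,1-|s|)$ and $b(s)=\big(10\Lambda(20s)-\Lambda(2s)\big)/9$. The bump $b$ vanishes for $|s|\ge1/2$, is $22$-Lipschitz, and has integral zero. Also $b(0)=1$ and $-\frac1{10}\le b\le1$. For each color $c$, put
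$$g_c(s)=\sum_{a:\ \chi(a)=c}b(s-a_1-Na_2),\qquad \psi_c(s)=22\min\{N^2,\max\{-1,s\}\}+g_c(s).$$
The function $\psi_c$ is nondecreasing and $44$-Lipschitz, and $|\psi_c|\le23N^2$.

**The market.** There are three buyers $0,1,2$, each with budget $1/3$. There are fifteen goods $j=(q,c)$ and one more good, denoted $*$. For $j=(q,c)$, let $\bar x_{ij}=1/2$ if $i=c$, and $\bar x_{ij}=1/4$ otherwise. Put
$$\kappa=N^{-5},\qquad\delta=N^{-8},\qquad\varepsilon=N^{-20}.$$
Buyer $0$ has $u_{0*}(x)=x$. For $j=(q,c)$ she has $u_{0j}(0)=0$ and
$$u_{0j}'(x)=1-\kappa\,\psi_c\big((x-\bar x_{0j})/\delta\big).$$
For $i=1,2$ and $t\in[1,4]$, define positive nonincreasing functions
$$X_{ij}(t)=\bar x_{ij}-\delta N^{i-1}\phi_q(t),\qquad X_{i*}(t)=\frac13+\frac{\max(0,2-t)-\max(0,t-3)}8 .$$
For all sixteen goods, these two buyers have
$$u_{ij}(x)=x+\int_1^4\min\{x,X_{ij}(t)\}\,dt.$$
The right derivative of this function is $1$ plus the length of $\{t:X_{ij}(t)>x\}$. The left derivative is the same with $\ge$ in place of $>$. Therefore every $t\in\partial u_{ij}(x)$ satisfies
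$$t\ge1,\qquad t>1\Rightarrow x\le X_{ij}(\min\{t,4\}),\qquad t<4\Rightarrow x\ge X_{ij}(t).\tag{3}$$

All the utilities are concave and piecewise quadratic, with slopes in $[1/2,4]$. Their values and one-sided derivatives at rational points can be computed exactly in polynomial time. For buyers $1$ and $2$ this amounts to summing an arithmetic progression. For buyer $0$ it takes at most one evaluation of $\chi$, because complete bumps integrate to zero.

Fix a weak $\varepsilon$-equilibrium $(p,x)$ of this market.

**Lemma 7.** *There are $\eta_i=\Theta(1)$, amounts $y_{ij}\ge0$ and supergradients $t_{ij}\in\partial u_{ij}(y_{ij})$ such that*
$$y_{ij}=x_{ij}+O(N^{-10}),\qquad t_{ij}=\eta_ip_j+O(N^{-10}).$$
*Moreover, all prices are at most $2$.*

*Proof.* Adding the budget constraints and using (E3) gives $p_j\le2$. The best affordable utility $V_i$ is at most $u_i(x_i)+\varepsilon=O(1)$. By Lagrange duality there is $\eta_i\ge0$ with
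$$V_i=\eta_i/3+\sum_j\sup h_{ij},\qquad\text{where } h_{ij}(y)=u_{ij}(y)-\eta_ip_jy.$$
The suprema are nonnegative, so $\eta_i=O(1)$. They are finite, so $\eta_ip_j\ge1/2$ and hence $\eta_i\ge1/4$. Also,
$$\sum_j\big(\sup h_{ij}-h_{ij}(x_{ij})\big)=V_i-u_i(x_i)+\eta_i\big(p\cdot x_i-\tfrac13\big)=O(\varepsilon).$$
Let $y_{ij}$ maximize $h_{ij}(y)-(y-x_{ij})^2$ over $y\ge0$. Then $(y_{ij}-x_{ij})^2=O(\varepsilon)$, and $t_{ij}=\eta_ip_j+2(y_{ij}-x_{ij})$ is a supergradient of $u_{ij}$ at $y_{ij}$. □

Write $r_j=\eta_0p_j$, and $t_i=t_{i*}$ for $i=1,2$. Lemma 7 gives
$$\sum_iy_{ij}=1+O(N^{-10}),\qquad \sum_jr_jy_{ij}=\eta_0/3+O(N^{-10}).\tag{4}$$

**Lemma 8.** *For every good $j$ and for $i=1,2$, we have $t_{ij}=t_i+O(N^{-3})$, $1<t_{ij}<4$, $y_{ij}=X_{ij}(t_{ij})$ and $y_{0j}>0$.*

*Proof.* The slopes of buyer $0$ are $1+O(N^{-3})$. Hence $r_j\ge1-O(N^{-3})$ for every $j$, and $r_j\le1+O(N^{-3})$ if $y_{0j}>0$. By (4), $y_{0j_0}>0$ for some good $j_0$.

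Suppose that $y_{0j}=0$. Then
$$y_{1j}+y_{2j}>11/12\ge X_{1j}(1)+X_{2j}(1).$$
By (3), $t_{ij}=1\le t_{ij_0}$ for some $i\in\{1,2\}$, and so $r_j\le r_{j_0}+O(N^{-10})$.

Thus $r_j=1+O(N^{-3})$ for all goods, which gives $t_{ij}=t_i+O(N^{-3})$. By (4), each buyer holds $16/3+O(N^{-3})$ units in total.

We have $\sum_{j\ne*}\bar x_{ij}=5$. If $t_i\le3/2$, then (3) shows that buyer $i$ holds at least $16/3+1/16$ units. If $t_i\ge7/2$, she holds at most $16/3-1/16$. Both are impossible, so every $t_{ij}$ lies in $(1,4)$. Now (3) gives $y_{ij}=X_{ij}(t_{ij})$, and (4) gives $y_{0j}>0$. □

Let $a^q=(\phi_q(t_1),\phi_q(t_2))$. Call $q$ *clean* if $a^q$ is a grid point. At least three indices are clean, and their points lie in one unit square of the grid.

**Lemma 9.** *The points $a^q$ with $q$ clean show all three colors.*

*Proof.* Put $s_q=a^q_1+Na^q_2$. For $j=(q,c)$, Lemma 8 and (4) give
$$(y_{0j}-\bar x_{0j})/\delta=\phi_q(t_{1j})+N\phi_q(t_{2j})+O(N^{-2})=s_q+O(1/N).$$
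Consequently
$$r_j=1-22\kappa s_q-\kappa g_c(s_q)+O(\kappa/N),\qquad y_{ij}=\bar x_{ij}+O(\kappa/N)\quad(i=0,1,2),$$
while $r_*=1+O(N^{-10})$. Define
$$G_c=\sum_qg_c(s_q),\qquad \bar G=\frac{G_0+G_1+G_2}3,\qquad F_c=\frac4\kappa\Big(\frac13-y_{c*}\Big).$$
The budget equation of buyer $c$ in (4) becomes
$$\frac{\eta_0}3=\frac14\sum_{j\ne*}r_j+\frac14\sum_q(1-22\kappa s_q)+\frac13-\frac\kappa4(G_c+F_c)+O(\kappa/N).$$
Only the last two terms depend on $c$. Together with the clearing of good $*$, this gives
$$F_0+F_1+F_2=O(1/N),\qquad G_c+F_c=\bar G+O(1/N).\tag{5}$$

For $i=1,2$, the number $F_i$ is negative if $t_i<2$, zero if $2\le t_i\le3$, and positive if $t_i>3$. A clean index $q$ contributes $1$ to $G_{\chi(a^q)}$ and nothing to the other two sums. Any other index contributes a number in $[-\frac1{10},1]$ to at most one sum.

Suppose that $t_1$ or $t_2$ lies outside $[2,3]$. Then at least four indices are clean, so $\bar G\ge1.3$. A color $c$ that is absent from the clean points has $G_c\le1$, and hence $F_c\ge1/4$ by (5). Each of the following cases gives a contradiction.

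- If $t_1>3$, colors $0$ and $2$ are absent and $F_1>0$, contrary to the first part of (5).
- If $t_1<2$, color $1$ is absent, but $F_1<0$.
- If $t_1\in[2,3]$ and $t_2>3$, color $0$ is absent, $F_1=0$ and $F_2>0$, contrary to the first part of (5).
- If $t_2<2$, color $2$ is absent, but $F_2<0$.

So $t_1,t_2\in[2,3]$, and $F_1=F_2=0$. By (5), every $G_c$ equals $\bar G+O(1/N)\le5/3+O(1/N)$. A color shared by two clean indices would have $G_c\ge2-\frac2{10}=1.8$, which is too large. The clean indices therefore have distinct colors, and there are at least three of them. □

**Theorem 4.** *Computing a weak $\varepsilon$-equilibrium, with $\varepsilon$ given in binary, is PPAD-hard for Fisher markets with three buyers and sixteen goods whose separable concave utilities are given by circuits. This holds with equal budgets and with all marginal utilities in $[1/2,4]$. If the utilities are instead given by oracles for values and one-sided derivatives, every deterministic algorithm needs $(1/\varepsilon)^{\Omega(1)}$ queries.*

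*Proof.* For $j=(1,0)$ and $i=1,2$, Lemmas 7 and 8 give
$$\frac{\bar x_{ij}-x_{ij}}{\delta N^{i-1}}=a_i^1+O(N^{-2}).$$
So the allocation locates $a^1$. By Lemma 9, a three-colored square lies within constant distance of $a^1$, and we find it by inspecting a constant number of points. This proves PPAD-hardness.

Each oracle query is answered with at most one query to $\chi$, and $\varepsilon=N^{-20}$. This gives the query bound. □

The theorem also holds for the $\varepsilon$-equilibria of Definition 1. In this market $u_i(0)=0$ and $u_i(x_i)=O(1)$, so by concavity every $\varepsilon$-equilibrium is a weak $O(\varepsilon)$-equilibrium.

## 6 Conclusion and Discussion

When one side of the market is bounded, high precision does not require logarithmic or piecewise linear utilities. Explicit semialgebraic marginals suffice, provided that an equilibrium exists and that utilities are separable when the bounded side is the buyers. Concavity and separability alone do not suffice, unless PPAD can be solved in polynomial time.

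Some limitations remain. The algorithms of [6, 14] return exact equilibria for their classes. Ours returns an exact equilibrium for slightly changed budgets or supplies, and we do not claim that it is close to an exact equilibrium of the original market. The exponent of the running time grows with the bound on the number of buyers or goods, and we do not know whether this is necessary. Finally, it would be interesting to prove the dual of Theorem 4, with three goods and a bounded number of buyers.
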